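# On the Sample Complexity of Out-of-distribution Detection in Arbitrary Domain Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detection asks a model trained on in-distribution (ID) data to recognize test points that come from elsewhere. Its learning theory has advanced one domain space at a time, and has not determined which problems can be solved from a feasible amount of data. We characterize the sample complexity of OOD detection for *every* domain space and *every* function space on a finite feature space, under both risk and AUC. The result extends to continuous features with bounded densities, and needs no realizability, separation or capacity assumption.

The condition is that the optimal risk or AUC be nearly linear on every pool of domains whose large sub-pools have nearly the same ID distribution. The associated dimension is polynomially equivalent to the sample complexity, with an overhead polynomial in the bit length of one example. When an adversary corrupts a constant fraction of the training set, our upper and lower bounds are both linear in the dimension. They also agree on the error level and the contamination rate up to arbitrarily small shifts. As consequences, we obtain a necessary and sufficient condition for learnability under AUC, a criterion for near-OOD detection, and nearly tight bounds for neural networks.

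## 1. Introduction

A deployed classifier meets inputs from classes it has never seen. OOD detection is the task of flagging these inputs while classifying the others correctly, although the training set contains only ID data. Many detectors have been proposed (Hendrycks and Gimpel, 2017; Liu et al., 2020). They are usually compared by risk or by the area under the ROC curve (AUC).

Fang et al. (2022, 2024) developed a PAC theory for this task. Prior knowledge is expressed by a *domain space*, a set of possible pairs of ID and OOD distributions. They showed that the optimal risk and AUC must satisfy certain linear conditions, and they characterized learnability in several particular spaces. They left open an exact condition under AUC for their finite-ID-distribution and density-based spaces. They also asked for a theory of near-OOD detection, where the two distributions overlap, and proposed studying robustness. Later work treats further particular spaces (Garov and Chaudhuri, 2025; Ben-David et al., 2026a).

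Qualitative learnability is also a weak guarantee. Digital data lie in a finite feature space $\mathcal X$, and a sample much larger than $|\mathcal X|$ reveals the whole ID distribution. In practice we need a sample size polynomial in $\log|\mathcal X|$, the length of an example. This leads to our question:

> *Given an arbitrary domain space and an arbitrary function space, which property of the pair determines how many ID examples OOD detection needs, under risk and under AUC?*

**Main Results.** Consider a weighted collection of domains, which we call a *pool*. It is *$(m,\delta)$-ID consistent* if all sub-pools carrying at least an $e^{-m}$ share of its weight have average ID distribution within $\delta$ of one fixed distribution. Its *linear gap* is the average excess loss caused by using one detector for all its domains. Let $\Gamma(m,\delta)$ be the largest linear gap of such a pool. This definition refers only to the distributions of one training example and one test item. It involves no training sets and no algorithms.

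Let $B$ be of the order of the bit length of an example. For continuous features, $B$ is the logarithm of a density bound. We prove the following.

- With $n$ examples, no algorithm has worst-case excess loss much below $\Gamma(m,\delta)$ for $m\approx nB$ and $\delta\ll1/n$ (Theorem 1).
- Excess loss $\Gamma(m,\delta)+\delta$ is attained from about $B(m+B)/\delta^4$ examples (Theorem 2).
- Hence one dimension, defined from $\Gamma$, characterizes both learnability and polynomial sample complexity (Theorem 3).
- If an $\eta$ fraction of the sample is corrupted, the optimal excess loss is $\Gamma(m,\eta)$ up to shifts of size $\gamma$, where $m$ and $n$ agree up to a factor $\mathrm{poly}(B,1/\gamma)$ (Theorem 4).

**Implications of the Theory.** (i) Under risk, with one ID class and unrestricted classifiers, the only obstruction to learning is overlap between *pooled* ID and OOD distributions. (ii) Under AUC, overlap is allowed, and the obstruction is a drop in the optimal AUC caused by pooling. This gives the condition sought by Fang et al. for the density-based space, and for the finite-ID-distribution space with bounded densities (Theorem 5). (iii) For spaces defined by a neural network and convex constraints, it suffices to examine domains with nearby ID distributions. This determines the sample complexity up to a factor polynomial in the network size and the bit length (Theorem 6).

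## 2. Learning Setups

### 2.1 Problem Setting and Concepts

We follow Fang et al. (2024). The feature space is $\mathcal X\subset\mathbb R^d$, the ID labels are $\mathcal Y=\{1,\dots,K\}$, and the OOD label is $K+1$. Put $\mathcal Z=\mathcal X\times\mathcal Y$.

**Domain Spaces.** A *domain* $D$ consists of an ID joint distribution $P_D$ on $\mathcal Z$, an OOD distribution $Q_D$ on $\mathcal X$, and a class prior $\alpha_D\in[0,1)$. A *domain space* $\mathscr D$ is any nonempty set of domains. It is *prior-unknown* if it is closed under changing the class prior.

**Risk and AUC.** Under risk, the function space $\mathcal F$ consists of classifiers $h:\mathcal X\to\{1,\dots,K+1\}$. For a loss $\ell$ with values in $[0,1]$,
$$L_D(h)=(1-\alpha_D)\,\mathbb E_{(x,y)\sim P_D}\,\ell(h(x),y)+\alpha_D\,\mathbb E_{x\sim Q_D}\,\ell(h(x),K+1).$$
Under AUC, $\mathcal F$ consists of ranking functions $r:\mathcal X\to\mathbb R$, and $L_D(r)=1-\mathrm{AUC}(r;P_D,Q_D)$, where
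$$\mathrm{AUC}(r;P,Q)=\mathbb E_{(x,y)\sim P}\,\mathbb E_{x'\sim Q}\big[\mathbf 1_{r(x)>r(x')}+\tfrac12\mathbf 1_{r(x)=r(x')}\big].$$
In both cases the *regret* of $f$ is $\mathrm{reg}(D,f)=L_D(f)-\inf_{f'\in\mathcal F}L_D(f')$. A statement that names no metric holds for both.

### 2.2 Learnability and Sample Complexity

An algorithm knows $\mathscr D$ and $\mathcal F$, receives $n$ examples, and outputs a member of $\mathcal F$. It may use random bits. We allow *strong contamination* at a known rate $\eta\in[0,1]$ (Diakonikolas and Kane, 2023). An adversary sees $D$, the algorithm and a sample $S\sim P_D^n$, and replaces at most $\eta n$ examples. The algorithm receives the result $\tilde S$.

**Definition 1 (Learnability and Sample Complexity).** The *minimax regret* is
$$\mathcal E(n,\eta)=\inf_{\mathbf A}\ \sup_{D\in\mathscr D}\ \sup_{\text{adversary}}\ \mathbb E\,\mathrm{reg}(D,\mathbf A(\tilde S)).$$
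OOD detection is *learnable* if $\mathcal E(n,0)\to0$. The *sample complexity* $N(\epsilon,\eta)$ is the least $N\ge1$ such that $\mathcal E(n,\eta)\le\epsilon$ for all $n\ge N$.

Fang et al. use deterministic algorithms. Our lower bounds apply to these as well. So does our main upper bound for $\eta=0$, provided no ID distribution puts more than half of its mass on a single example.

### 2.3 Scope of the Theory

Theorems 1–6 use the following standing assumption.

**Assumption 1 (Bounded Densities).** There are a probability measure $\nu$ on $\mathcal X$ and a number $b\ge1$ such that, for every $D\in\mathscr D$, both $Q_D$ and the feature marginal of $P_D$ have density at most $b$ with respect to $\nu$.

Our bounds depend on $b$ only through
$$B=1+\log(bK),\qquad B_\gamma=B+\log(1/\gamma),$$
so $b$ may be exponentially large. The assumption covers three important cases.

- *Every* domain space on a finite feature space satisfies it, with $b=|\mathcal X|$.
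- Every density-based space of Fang et al. with a finite base measure satisfies it.
- Arbitrary distributions on $[0,1]^d$, observed with $\mathcal N(0,\sigma^2I)$ noise, satisfy it with $b=(1+1/(\sigma\sqrt{2\pi}))^d$. Here $\nu$ is proportional to the upper envelope of the shifted noise densities.

## 3. ID-consistent Pools

Fang et al. call two domains ID consistent when their ID distributions are equal. Training data cannot separate such domains. With a limited sample, however, even very different ID distributions can be confused if there are sufficiently many of them. The next definition captures both effects.

A *pool* $\pi$ is a finitely supported probability distribution on $\mathscr D$. Its pooled distributions are $P_\pi=\mathbb E_{D\sim\pi}P_D$ and $Q_\pi=\mathbb E_{D\sim\pi}Q_D$. We write $\mathrm{TV}$ for total variation distance.

**Definition 2 (ID-consistent Pool).** A pool $\pi$ is *$(m,\delta)$-ID consistent* if there is a distribution $\rho$ on $\mathcal Z$, called a *center*, such that
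$$\mathrm{TV}(P_{\pi'},\rho)\le\delta\qquad\text{for every pool }\pi'\le e^m\pi .$$
For $m=\infty$, this means that $\mathrm{TV}(P_D,\rho)\le\delta$ for every $D$ in the support of $\pi$.

**Definition 3 (Linear Gap).** The *linear gap* of a pool is
$$\mathrm{gap}(\pi)=\inf_{f\in\mathcal F}\mathbb E_{D\sim\pi}\,\mathrm{reg}(D,f)=\inf_{f\in\mathcal F}\mathbb E_{D\sim\pi}L_D(f)-\mathbb E_{D\sim\pi}\inf_{f\in\mathcal F}L_D(f).$$
Let $\Gamma(m,\delta)$ be the supremum of $\mathrm{gap}(\pi)$ over all $(m,\delta)$-ID consistent pools.

The function $\Gamma$ is nonincreasing in $m$ and nondecreasing in $\delta$. The linear conditions of Fang et al. concern pools with a single ID distribution, which is the case $\delta=0$. We strengthen them as follows.

**Condition 1 (Pooled Linear Condition).** $\Gamma(m,1/m)\to0$ as $m\to\infty$.

**Definition 4 (Pooling Dimension).** We set
$$\dim(\epsilon)=\sup\{m\ge1:\Gamma(m,1/m)>\epsilon\},\qquad \dim(\epsilon,\delta)=\sup\{m\ge1:\Gamma(m,\delta)>\epsilon\},$$
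with the convention $\sup\emptyset=1$.

## 4. Impossibility Theorem for OOD Detection

An ID-consistent pool with a large gap defeats every algorithm.

**Theorem 1 (Impossibility Theorem).** *Let $n\ge1$, $\delta,\eta\in[0,1]$ and $\gamma\in(0,1]$.*

*1) If $m\ge(n+2)B+\log(1/\gamma)$, then*
$$\mathcal E(n,0)\ge\Gamma(m,\delta)-n\delta-\gamma .$$

*2) If $m\ge nB\lceil B/\gamma^2\rceil+\log(1/\gamma)$, then*
$$\mathcal E(n,\eta)\ge\Gamma(m,\delta)-\Pr[\mathrm{Bin}(n,\delta)>\eta n]-2\gamma .$$

An example carries at most $B$ nats of information about the domain. After $n$ examples the posterior is therefore still a large sub-pool, and the next example still looks like a draw from the center.

In the second part, the adversary removes the remaining discrepancy by editing about a $\delta$ fraction of the examples. The edited sample must also be nearly independent of the test item, which the adversary cannot see. Appendix B achieves this by letting the adversary draw extra samples of its own.

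## 5. When OOD Detection Can Succeed

### 5.1 A General Algorithm

**Theorem 2.** *There is an absolute constant $C$ such that, for all $m\ge0$, $\eta\in[0,1]$ and $\gamma\in(0,1]$,*
$$n\ge C\gamma^{-4}B_\gamma(m+B_\gamma)\quad\Longrightarrow\quad\mathcal E(n,\eta)\le\Gamma(m,\eta+\gamma)+\gamma .$$
*The algorithm uses $O(B_\gamma)$ random bits. If $\eta=0$ and no $P_D$ has an atom of mass greater than $1/2$, it can be made deterministic.*

The algorithm adapts a scheme of Feldman (2017) for statistical queries. By duality, each candidate density $\rho$ has a finite list of tests and a finite list of detectors. The detectors work on average for every domain that the tests cannot tell apart from $\rho$.

The algorithm runs the tests on its sample. If one fails, it tilts $\rho$ exponentially toward the data and repeats. Otherwise it outputs a random detector from the current list. Each tilt increases the likelihood of the sample, which bounds the number of rounds.

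### 5.2 Characterization of the Sample Complexity

Theorems 1 and 2 together answer our question. Here and below, $C$ denotes an absolute constant.

**Theorem 3 (Characterization).** *OOD detection is learnable in $\mathscr D$ for $\mathcal F$ **if and only if** Condition 1 holds. Moreover, for every $\epsilon\in(0,1)$,*
$$\frac{\dim(2\epsilon)}{4(B+1/\epsilon)}\ \le\ N(\epsilon,0)\ \le\ C\big(\dim(\epsilon/2)+B+1/\epsilon\big)^6 .$$
*In particular, for any sequence of problems with $B\le\mathrm{poly}(d)$, a sample of size $\mathrm{poly}(d,1/\epsilon)$ suffices **if and only if** $\dim(\epsilon)\le\mathrm{poly}(d,1/\epsilon)$.*

Under contamination, the dependence on the dimension becomes linear on both sides.

**Theorem 4 (Characterization under Contamination).** *For $\epsilon,\eta\in(0,1]$ and $0<\gamma\le\min\{\epsilon,\eta\}$,*
$$\frac{\gamma^2\dim(\epsilon+\gamma,\eta-\gamma)}{CB^2}-\gamma^{-3}\ \le\ N(\epsilon,\eta)\ \le\ \frac{CB_\gamma}{\gamma^4}\big(\dim(\epsilon-\gamma,\eta+\gamma)+B_\gamma\big).$$

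No constant factor is lost in $\epsilon$ or in $\eta$. Theorem 4 therefore also identifies the best attainable regret in problems where the regret cannot tend to zero.

### 5.3 The Condition under Risk and under AUC

The gap has a simple meaning for each metric. Write $\mathrm{AUC}^*(P,Q)=\sup_{r\in\mathcal F}\mathrm{AUC}(r;P,Q)$.

**Theorem 5.**

*1) (Risk.) Let $K=1$, let $\ell$ be the zero-one loss, let $\mathcal F$ contain all classifiers, and let $\mathscr D$ be prior-unknown. Let $\Omega(m,\delta)$ be the supremum of the pooled overlap $1-\mathrm{TV}(P_\pi,Q_\pi)$ over $(m,\delta)$-ID consistent pools. Then*
$$\tfrac12\Omega(m,\delta)\le\Gamma(m,\delta)\le\Omega(m,\delta).$$

*2) (AUC.) For any $\mathcal F$ and any $(m,\delta)$-ID consistent pool $\pi$, the gap differs by at most $2\delta+e^{B-m}$ from*
$$\mathbb E_{D\sim\pi}\,\mathrm{AUC}^*(P_D,Q_D)-\mathrm{AUC}^*(P_\pi,Q_\pi).$$

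*3) (Finitely many ID distributions.) Suppose that $\mathscr D$ has finitely many ID distributions. OOD detection is learnable under AUC **if and only if***
$$\mathrm{AUC}^*\Big(P,\sum_j\lambda_jQ_j\Big)=\sum_j\lambda_j\,\mathrm{AUC}^*(P,Q_j)$$
*for every ID distribution $P$ and every finite convex combination of OOD distributions $Q_j$ that occur with $P$ in $\mathscr D$.*

Fang et al. (2024, Sections 5.2 and 6.2) anticipated that an exact condition under AUC would have to involve the ID distributions as well as the OOD distributions. Part 2 and Theorem 3 give such a condition for every density-based space with a finite base measure.

Their necessary condition is the identity in part 3 with two terms, and two terms are not enough. Let the ID distribution be a point mass at $0$, and let $Q_i$ be a point mass at $i$, for $i=1,2,3$. Let $\mathcal F=\{r_1,r_2,r_3\}$, where $r_j$ ranks $j$ above $0$ and the other two points below $0$. Any two of these domains share a perfect ranking function, but the uniform pool has gap $1/3$.

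## 6. Connecting Theory to Practice

### 6.1 Spaces Defined by Neural Networks

Many domain spaces have additional structure that makes the gap easier to evaluate.

**Definition 5 (Piecewise Convex Space).** The space $\mathscr D$ is *piecewise convex with $J$ pieces* if it is a union of $J$ subspaces, each with two properties:

- a single function in $\mathcal F$ is optimal for all its domains;
- it contains $(P_\pi,Q_\pi,\alpha)$ for every pool $\pi$ of its domains and every $\alpha\in[0,1)$.

For example, let $\mathcal X$ be finite and let $\mathcal F$ come from a ReLU network with $W$ parameters. Take all domains on which some member of $\mathcal F$ makes no ID or OOD error. Impose any further convex constraints on $(P_D,Q_D)$, such as density bounds.

The resulting space is piecewise convex. Its pieces are indexed by classifiers under risk, and by superlevel sets of ranking functions under AUC. Thresholded ReLU networks have VC dimension $O(W^2\log W)$ (Bartlett et al., 2019), and a classifier is determined by $O(K^2)$ comparisons of outputs. Sauer's lemma gives $\log J=O(K^2W^2\log W\log|\mathcal X|)$.

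Pieces may also contain overlapping distributions. The domains with a given likelihood ratio $w$ of OOD to ID features form a piece under AUC whenever $-w\in\mathcal F$.

Let $\Delta(\delta)$ be the supremum of $\mathrm{gap}(\pi)$ over pools whose ID distributions all lie in one ball $\{P:\mathrm{KL}(P\|\rho)\le\delta\}$.

**Theorem 6.** *Let $\mathcal X$ be finite and let $\mathscr D$ be piecewise convex with $J$ pieces. Let $\gamma\in(0,1]$ and $V=\log(2J|\mathcal X|/\gamma)$. For all $n\ge V/\gamma^2$,*
$$\Delta\Big(\frac{2\gamma^2}{n}\Big)-\gamma\ \le\ \mathcal E(n,0)\ \le\ \Delta\Big(\frac{V}{\gamma n}\Big)+3\gamma .$$

In these spaces, the sample complexity is the reciprocal of the radius at which linearity fails, up to a factor $V/\gamma^3$ and a shift of $O(\gamma)$ in the error.

### 6.2 The Role of Generative Models

The algorithm of Theorem 2 uses the data only to fit an energy-based model of the ID distribution, whose log-density is a sum of $O(B_\gamma/\gamma^2)$ bounded features. By Theorem 3, this design succeeds with polynomially many examples whenever any algorithm does.

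The model need not be close to the ID distribution in total variation. Both its features and the final detector depend on $\mathscr D$, and the detector is generally not a threshold on the likelihood. The result is thus compatible with the known failures of likelihood-based detection (Zhang et al., 2021).

## 7. Discussion

**Far-OOD Detection.** A large distance between ID and OOD supports does not make the dimension small. The cube $\{\pm d^{-1/2}\}^d$ contains $s\ge e^{d/8}$ points at pairwise distance at least $1$. In the familiar leave-one-out construction, domain $i$ has its OOD mass at the $i$-th point, and its ID distribution is uniform on the others.

A linear function has AUC $1$ on each domain. The uniform pool is $(\infty,1/s)$-ID consistent, and every fixed ranking function has average AUC $1/2$ on it. If $\mathcal F$ contains the linear functions, Theorem 1 gives $\mathcal E(n,0)\ge\frac12-ne^{-d/8}$.

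**Near-OOD Detection.** Theorem 5 shows why the two metrics behave differently. Diluting each OOD distribution with its own ID features creates overlap, which rules out learning in the setting of part 1. The same operation only scales down the regret under AUC.

One may also ask for the best AUC that can be guaranteed, rather than for small regret. Theorems 1 and 2 hold for any benchmark (Appendix A). With the benchmark zero, and with Lemma 3, they show that this guarantee is $\inf_\pi\mathrm{AUC}^*(P_\pi,Q_\pi)$ over ID-consistent pools, within the stated slack.

**Limits of the Characterization.** The following example shows why the definitions take their present form.

**Proposition 1.** *Let $p$ be prime and let $k$ be an integer with $1\le k\le p/2$. There is a realizable domain space with disjoint supports, with $|\mathcal X|=p^2+2$ and $|\mathcal F|=2$, such that:*

*1) $\Gamma(\infty,\delta)=0$ for $\delta<1/4$;*

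*2) $\mathcal E(2k,0)\ge\frac12-k^2/p$, and $\mathcal E(n,0)\le p^{2k-n}$ for all $n$;*

*3) $\Gamma\big(\frac k2\log p,\ \sqrt k\,p^{-1/4}\big)\ge\frac12$.*

For $k\approx p^{1/3}$, the sample complexity is exponential in $B$, although linearity holds exactly on all small total variation balls. So Definition 2 cannot be replaced by closeness of individual ID distributions. For fixed $k$ and large $p$, the example shows that the order $nB$ in Theorem 1(1) is optimal.

Assumption 1 cannot be dropped in either direction. With $k=1$, the union of these spaces over all $p$ is learnable but violates Condition 1. Conversely, pair the uniform ID distribution on $[0,1]$ with every OOD point mass, and allow all Borel ranking functions. Every pool has gap zero. Yet every ranking function has average AUC $1/2$ against a uniformly chosen point mass, so the problem is not learnable.

**Other Sources of Data.** Theorems 1 and 2 hold for the general prediction problems of Appendix A. They therefore also cover training with auxiliary outliers or unlabeled wild data (Du et al., 2024), domain adaptation, and testing properties of distributions.

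## 8. Related Work

**OOD Detection Theory.** The framework and the linear conditions are due to Fang et al. (2022, 2024). Garov and Chaudhuri (2025) study uniform and non-uniform learnability under separation, smoothness and convexity assumptions. They show that a natural VC dimension of domain spaces does not characterize learnability. To our knowledge, no earlier result characterizes the sample complexity for arbitrary domain spaces.

**Positive-only Learning.** The model of Natarajan (1987) corresponds to the space of all domains realizable by a concept class. Its improper sample complexity is governed by a star number (Hanneke, 2024). Ben-David et al. (2026a) characterize its randomized proper learnability, and Ben-David et al. (2026b) show that the deterministic version can be independent of ZFC. Our results allow any restriction on the distributions, as well as overlap, AUC and contamination, at the price of a dependence on $B$.

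**Statistical Queries and Extractors.** The closest technical predecessor is Feldman (2017), who characterizes the number of *statistical queries* needed for a general problem. Definition 2 is a variant of the statistical dimensions in that work and in Feldman et al. (2015), with $e^m$ in the role of the number of queries. The combination of duality and multiplicative weights in Theorem 2 is his. Our contribution is that the *logarithm* of such a dimension characterizes the number of examples needed by *unrestricted* algorithms, with a linear relation under contamination.

Feldman and Ghazi (2017) and Brennan et al. (2021) compare statistical queries with other models that inspect several examples at once. Definition 2 is also an extractor property, and the observation that a few observed bits leave a high-entropy posterior goes back to Nisan and Zuckerman (1996).

**Robust Statistics and Minimax Theory.** Two-point moduli of continuity are classical tools for convex models and for contamination (Donoho and Liu, 1991; Chen et al., 2018). Theorem 6 is in this tradition, and $\Gamma$ extends such moduli to nonconvex spaces and finite samples. The Kraft–Le Cam criterion, extended by Larsson et al. (2026), characterizes testing exactly, but through convex hulls of the laws of entire samples.

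Blanc and Valiant (2025) prove that adaptive and oblivious adversaries are equivalent up to polynomial factors in the sample size and $\log|\mathcal X|$. Blanc (2026) obtains optimal error levels for supervised learning under contamination. The chain-rule argument in Appendices B and F is the pinning method of Montanari (2008) and Raghavendra and Tan (2012).

## 9. Conclusions and Future Works

For all domain spaces with bounded densities, and hence for all digital data, linearity of the optimal loss on ID-consistent pools characterizes the learnability of OOD detection. It determines the sample complexity up to a polynomial, and up to a factor $\mathrm{poly}(B,1/\gamma)$ under contamination.

Two questions remain. We do not know the best exponent in Theorem 3. Our algorithm is also not computationally efficient in general, and it is open which domain spaces admit efficient detectors.

## Appendix A. Notations

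Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $P(g)=\int g\,dP$. A *test* is a measurable function $g:\mathcal Z\to[0,1]$. Functions, algorithms and adversaries are assumed measurable, jointly in their arguments.

The proofs of Theorems 1 and 2 use only the following structure, which we call a *prediction problem*. There are probability measures $\mu$ on $\mathcal Z$ and $\mu'$ on a space $\mathcal W$ of *test items*, and a number $B\ge1$, such that:

- each $D$ has a training law $P_D$ with $\mu$-density $p_D\le e^B$;
- each $D$ has a test law $T_D$ with $\mu'$-density at most $e^{2B}$;
- each $f$ has a cost function $c_f:\mathcal W\to[0,1]$, and $L_D(f)=T_D(c_f)$;
- $\mathrm{reg}(D,f)=L_D(f)-v(D)$ for some benchmark $v(D)\in[0,1]$.

In this generality $\mathrm{gap}(\pi)=\inf_f\mathbb E_\pi\mathrm{reg}(D,f)$. A pool with one domain is always ID consistent, so $\Gamma\ge-1$.

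Under Assumption 1, OOD detection has this form with $\mu=\nu\times\mathrm{Unif}(\mathcal Y)$ and $v(D)=\inf_fL_D(f)$. Under risk, the test item is a labeled point and $\mu'=\nu\times\mathrm{Unif}\{1,\dots,K+1\}$. Under AUC, it is an independent pair $(x,x')$ of ID and OOD features, $\mu'=\nu\times\nu$, and $c_r(x,x')=\mathbf 1_{r(x)<r(x')}+\frac12\mathbf 1_{r(x)=r(x')}$.

## Appendix B. Proof of Theorem 1

We first show how to turn a sample into draws from the center.

**Lemma 1.** *Let $\pi$ be $(m,\delta)$-ID consistent with center $\rho$, and draw $D\sim\pi$. Given $D$, let $S=(z_1,\dots,z_n)\sim P_D^n$ and $U$ be independent, where $U$ has density $u_D\le e^a$ with respect to a fixed probability measure $\lambda$. Suppose that $m\ge a+nB+\log(1/\gamma)$.*

*Then one can generate $S'$ from $(U,S)$ and fresh randomness so that $S'\sim\rho^n$, $S'$ is independent of $U$, and*
$$\Pr\big[S\text{ and }S'\text{ differ in more than }\eta n\text{ places}\big]\le\Pr[\mathrm{Bin}(n,\delta)>\eta n]+\gamma .$$

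**Proof.** The density of $(U,z_1,\dots,z_j)$ with respect to $\lambda\times\mu^j$ is
$$\bar p_j=\sum_D\pi(D)\,u_D(U)\prod_{i\le j}p_D(z_i).$$
Let $E_j$ be the event that $j\in\{0,\dots,n\}$ is the first index with $\bar p_j<\gamma$. It depends only on $(U,z_1,\dots,z_j)$, so $\Pr(E_j)\le\gamma\,(\lambda\times\mu^n)(E_j)$. These events are disjoint. Hence, with probability at least $1-\gamma$, we have $\bar p_j\ge\gamma$ for all $j$.

Let $\pi_j$ be the posterior of $D$ given $(U,z_1,\dots,z_j)$. Bayes' rule gives $\pi_j\le e^{a+jB}\pi/\bar p_j$. So with probability at least $1-\gamma$, every $\pi_j$ is at most $e^m\pi$, and therefore
$$\tau_j:=\mathrm{TV}(P_{\pi_{j-1}},\rho)\le\delta\qquad\text{for }j=1,\dots,n. \tag{1}$$

Given $(U,z_1,\dots,z_{j-1})$, the example $z_j$ has law $P_{\pi_{j-1}}$. Generate $z'_j$ from $z_j$ by the maximal coupling of this law with $\rho$, using fresh randomness. The earlier outputs $z'_i$ are functions of $(U,z_1,\dots,z_{j-1})$ and independent randomness, so conditioning on them does not change the law of $z_j$.

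Thus, given $U$ and all earlier pairs $(z_i,z'_i)$, the point $z'_j$ has law $\rho$ and differs from $z_j$ with probability $\tau_j$. It follows that $S'\sim\rho^n$ independently of $U$.

The indicators of the events $\{z'_j\ne z_j,\ \tau_j\le\delta\}$ have conditional means at most $\delta$. Their sum is therefore stochastically dominated by $\mathrm{Bin}(n,\delta)$. When (1) holds, this sum counts all the differences. ∎

**Proof of Theorem 1.** Fix an algorithm $\mathbf A$ and an $(m,\delta)$-ID consistent pool $\pi$. Draw $D\sim\pi$ and a test item $w\sim T_D$. All samples below are independent of $w$ given $D$.

Put $L^*=\inf_f\mathbb E_\pi L_D(f)$. Any random function that is independent of $w$ has expected cost at least $L^*$. Also, $\mathrm{gap}(\pi)=L^*-\mathbb E_\pi v(D)$.

*First result.* Apply Lemma 1 with $U=w$, $a=2B$ and $\eta=0$. The sample $S'$ is independent of $w$, and $\Pr[S\neq S']\le n\delta+\gamma$. Hence
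$$\mathbb E\,L_D(\mathbf A(S))=\mathbb E\,c_{\mathbf A(S)}(w)\ge\mathbb E\,c_{\mathbf A(S')}(w)-n\delta-\gamma\ge L^*-n\delta-\gamma .$$
Subtract $\mathbb E_\pi v(D)$. Some domain then has expected regret at least $\mathrm{gap}(\pi)-n\delta-\gamma$. Taking the supremum over $\pi$ proves the claim.

*Second result.* Let $k=\lceil B/\gamma^2\rceil$. Given $D$, draw independent samples $S_1,\dots,S_k\sim P_D^n$. By the chain rule and data processing,
$$\sum_{l=1}^kI(w;S_l\mid S_1,\dots,S_{l-1})\le I(w;D)\le\mathbb E_\pi\mathrm{KL}(T_D\|\mu')\le2B .$$
Fix an index $l$ whose term is at most $2\gamma^2$. Apply Lemma 1 with $S=S_l$, $U=(S_1,\dots,S_{l-1})$ and $a=(l-1)nB$. Since $S'$ is independent of $U$ and is generated from $(U,S)$,
$$I(w;S')\le I(U;S')+I(w;S'\mid U)\le I(w;S\mid U)\le2\gamma^2 .$$
By Pinsker's inequality, the law of $(w,S')$ is within total variation $\gamma$ of the product of its marginals. Therefore $\mathbb E\,c_{\mathbf A(S')}(w)\ge L^*-\gamma$.

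The adversary knows $D$, so it can draw $U$ itself and compute $S'$ from the training sample $S$. It outputs $\tilde S=S'$ if this changes at most $\eta n$ examples, and $\tilde S=S$ otherwise. It does not use $w$. By Lemma 1,
$$\mathbb E\,L_D(\mathbf A(\tilde S))=\mathbb E\,c_{\mathbf A(\tilde S)}(w)\ge L^*-2\gamma-\Pr[\mathrm{Bin}(n,\delta)>\eta n].$$
We conclude as before. ∎

## Appendix C. Proof of Theorem 2

The next lemma supplies the tests and detectors attached to a candidate density.

**Lemma 2.** *Let $m\ge0$ and $0<\kappa\le\min\{\delta,1/4\}$. Let $\rho$ be a distribution with bounded $\mu$-density. Put $M=\lceil16e^{B+2m}/\kappa^4\rceil$, and let $M'$ be the least power of two with $M'\ge4e^{2B}/\kappa^2$.*

*There are tests $g_1,\dots,g_M$ and functions $f_1,\dots,f_{M'}\in\mathcal F$ such that, for every $D\in\mathscr D$,*
$$\max_j\,\big(P_D(g_j)-\rho(g_j)\big)<\delta-\kappa\quad\Longrightarrow\quad\frac1{M'}\sum_i\mathrm{reg}(D,f_i)\le\Gamma(m,\delta)+3\kappa .$$

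**Proof.** Write $\Gamma=\Gamma(m,\delta)$ and $\Lambda=2e^m/\kappa$, and define
$$\psi(D,g)=\max\{0,\ P_D(g)-\rho(g)-\delta+\kappa\}.$$

**Step 1.** We claim that every pool $\pi$ satisfies
$$\inf_{f,g}\ \mathbb E_\pi\big[\mathrm{reg}(D,f)-\Lambda\psi(D,g)\big]\le\Gamma. \tag{2}$$
If $\pi$ is $(m,\delta)$-ID consistent with center $\rho$, this follows from $\psi\ge0$.

Otherwise, there are a pool $\pi'\le e^m\pi$ and a test $g$ with $P_{\pi'}(g)-\rho(g)>\delta$. Then $\mathbb E_{\pi'}\psi(D,g)>\kappa$, so $\Lambda\,\mathbb E_\pi\psi(D,g)>2$. The left side of (2) is then at most $-1\le\Gamma$.

**Step 2.** Fix a finite nonempty set $\mathscr D_0\subset\mathscr D$. Consider the convex hull of the vectors
$$\big(\mathrm{reg}(D,f)-\Lambda\psi(D,g)\big)_{D\in\mathscr D_0}.$$
It contains a vector whose coordinates are all below $\Gamma+\kappa$. If it did not, a hyperplane separating it from the set of such vectors would give a pool violating (2).

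Hence there are finitely supported distributions $q$ on $\mathcal F$ and $q'$ on tests such that
$$\mathbb E_{f\sim q}\,\mathrm{reg}(D,f)\le\Gamma+\kappa+\Lambda\,\mathbb E_{g\sim q'}\psi(D,g)\qquad\text{for all }D\in\mathscr D_0. \tag{3}$$

**Step 3.** Draw $g_1,\dots,g_M$ independently from $q'$, and let $\sigma_1,\dots,\sigma_M$ be independent random signs. The quantity $\psi(D,g_j)$ is a $1$-Lipschitz function of $P_D(g_j)$. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give
$$\mathbb E\max_{D\in\mathscr D_0}\Big[\mathbb E_{q'}\psi(D,g)-\frac1M\sum_j\psi(D,g_j)\Big]\le\frac2M\,\mathbb E\max_{D\in\mathscr D_0}P_D\Big(\sum_j\sigma_jg_j\Big)\le\frac{2e^{B/2}}{\sqrt M}\le\frac\kappa\Lambda .$$
The second inequality is Cauchy–Schwarz in $L_2(\mu)$, using $\|p_D\|_2^2\le e^B$ and $\mathbb E\|\sum_j\sigma_jg_j\|_2^2\le M$.

Fix tests for which the maximum on the left is at most $\kappa/\Lambda$, and put $c=\mathbb E_{f\sim q}c_f$. By (3), every $D\in\mathscr D_0$ satisfies
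$$T_D(c)-v(D)\le\Gamma+2\kappa\qquad\text{or}\qquad\max_j\big(P_D(g_j)-\rho(g_j)\big)\ge\delta-\kappa. \tag{4}$$
Note that $M$ does not depend on $\mathscr D_0$.

**Step 4.** Let $\mathcal C$ be the closed convex hull of $\{c_f:f\in\mathcal F\}$ in $L_2(\mu')$, and let $\mathcal G\subset L_2(\mu)$ be the set of tests. Both are closed, bounded and convex, so they are weakly compact.

For each $D$, the tuples $(c,g_1,\dots,g_M)\in\mathcal C\times\mathcal G^M$ satisfying (4) form a weakly closed set, because all the densities involved are bounded. By Step 3, any finitely many of these sets intersect. Hence one tuple satisfies (4) for all $D\in\mathscr D$. We take versions of its tests with values in $[0,1]$ everywhere.

Choose a finite convex combination $c'$ of cost functions with $\|c-c'\|_2\le\kappa e^{-B}/2$. The average $c''$ of $M'$ independent draws from this combination satisfies $\mathbb E\|c''-c'\|_2^2\le1/M'$. So some choice $f_1,\dots,f_{M'}$ gives $\|c''-c\|_2\le\kappa e^{-B}$.

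The density of $T_D$ has $L_2$ norm at most $e^B$, so $T_D(c'')\le T_D(c)+\kappa$ for every $D$. Together with (4), this proves the lemma. ∎

**Proof of Theorem 2.** Set $\kappa=\gamma/4$ and $\delta=\eta+4\kappa$. Let $\hat P$ and $\tilde P$ be the empirical distributions of the clean and the received samples. We identify each candidate distribution with its $\mu$-density. For each candidate, fix one choice of the objects in Lemma 2.

**The algorithm.** Start with $\rho_0\equiv1$. In round $t$, take the tests $g_j$ attached to $\rho_t$ and truncate them:
$$\bar g_j=g_j\cdot\mathbf 1\{\rho_t\le e^B/\kappa\}.$$
If $\tilde P(\bar g_j)-\rho_t(\bar g_j)\ge\kappa$ for some $j$, take the first such $j$ and set
$$\rho_{t+1}=\rho_t\,e^{\kappa\bar g_j}/Z_t,\qquad Z_t=\int\rho_t\,e^{\kappa\bar g_j}\,d\mu .$$
Otherwise stop, and output a uniformly random member of the list $f_1,\dots,f_{M'}$ attached to $\rho_t$.

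**Number of rounds.** Since $Z_t\ge1$, the density can increase only at points where $\rho_t\le e^B/\kappa$, and only by a factor $e^\kappa$. By induction, $\rho_t\le e^{B+\kappa}/\kappa$ everywhere.

Hoeffding's lemma gives $\log Z_t\le\kappa\rho_t(\bar g_j)+\kappa^2/8$. Each update therefore satisfies
$$\tilde P(\log\rho_{t+1})-\tilde P(\log\rho_t)=\kappa\tilde P(\bar g_j)-\log Z_t\ge\tfrac78\kappa^2 .$$
Hence, on every input, there are at most $t^*=\lfloor2B_\kappa/\kappa^2\rfloor$ updates.

**Generalization.** The densities reachable in at most $t^*$ updates form an $M$-ary tree that does not depend on the data. This tree carries at most $2M^{t^*+1}$ truncated tests. Suppose that
$$n\ge\frac{(t^*+1)\log M+\log(4/\kappa)}{2\kappa^2}.$$
Since $\log M=O(m+B_\gamma)$, this follows from the hypothesis of the theorem. By Hoeffding's inequality and a union bound, with probability at least $1-\kappa/2$ all truncated tests in the tree satisfy
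$$P_D(\bar g)\le\hat P(\bar g)+\kappa. \tag{5}$$

**Regret.** Assume (5), and let $\rho_t$ be the final density. Markov's inequality gives $\mu(\rho_t>e^B/\kappa)\le\kappa e^{-B}$, so $P_D(\rho_t>e^B/\kappa)\le\kappa$. Whatever the adversary did, every final test satisfies
$$P_D(g_j)\le P_D(\bar g_j)+\kappa\le\hat P(\bar g_j)+2\kappa\le\tilde P(\bar g_j)+\eta+2\kappa<\rho_t(g_j)+\eta+3\kappa .$$
The last step uses the stopping rule and $\bar g_j\le g_j$.

Since $\eta+3\kappa=\delta-\kappa$, Lemma 2 bounds the conditional expected regret by $\Gamma(m,\delta)+3\kappa$. Regrets lie in $[-1,1]$, so the failure of (5) adds at most $\kappa$. The total is at most $\Gamma(m,\eta+\gamma)+\gamma$.

**Randomness.** The final draw uses $\log_2M'=O(B_\gamma)$ fair bits. Now suppose that $\eta=0$ and that no ID atom has mass above $1/2$. Run the algorithm with $\gamma/2$ in place of $\gamma$, and set aside $O(B_\gamma)$ further pairs of examples.

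The two examples in a pair differ with probability at least $1/2$. When they do, their lexicographic order is a fair bit, independent of the other pairs and of the main sample. By a Chernoff bound, we obtain enough bits except with probability $\gamma/4$. In the exceptional case we output a fixed function. This gives a deterministic algorithm with the stated bound, after enlarging $C$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Suppose that $N=N(\epsilon,0)$ is finite, and put $m=4N(B+1/\epsilon)$. Then $m\ge(N+2)B+\log(2/\epsilon)$. Theorem 1(1), with $\gamma=\epsilon/2$ and $\delta=1/m$, gives
$$\Gamma(m,1/m)\le\epsilon+\epsilon/4+\epsilon/2<2\epsilon.$$
Since $\Gamma(m,1/m)$ is nonincreasing in $m$, we get $\dim(2\epsilon)\le m$.

Conversely, suppose that $\dim(\epsilon/2)$ is finite. Put $m=\dim(\epsilon/2)+2/\epsilon$ and $\gamma=1/m$. Then $\Gamma(m,\gamma)+\gamma\le\epsilon$, and Theorem 2 gives
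$$N(\epsilon,0)=O\big(m^4(B+\log m)(m+B)\big)=O\big((m+B)^6\big).$$

Learnability means that $N(\epsilon,0)$ is finite for all $\epsilon>0$. Condition 1 means the same for $\dim(\epsilon)$. The two inequalities show that these are equivalent. ∎

**Proof of Theorem 4.** The upper bound is Theorem 2 with $m=\dim(\epsilon-\gamma,\eta+\gamma)+1$.

For the lower bound, suppose that $N(\epsilon,\eta)$ is finite, and let $n=\max\{N(\epsilon,\eta),\lceil2\gamma^{-3}\rceil\}$. Hoeffding's inequality gives
$$\Pr[\mathrm{Bin}(n,\eta-\gamma)>\eta n]\le e^{-2n\gamma^2}\le\gamma/3.$$
Apply Theorem 1(2) with $\gamma/3$ in place of $\gamma$. It yields $\Gamma(m,\eta-\gamma)\le\epsilon+\gamma$ for $m=nB\lceil9B/\gamma^2\rceil+\log(3/\gamma)$. Hence
$$\dim(\epsilon+\gamma,\eta-\gamma)\le m\le C\gamma^{-2}B^2\big(N(\epsilon,\eta)+\gamma^{-3}\big).\qquad∎$$

## Appendix E. Proof of Theorem 5

**Lemma 3.** *If $\pi$ is $(m,\delta)$-ID consistent, then every ranking function $r$ satisfies*
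$$\big|\mathbb E_\pi\mathrm{AUC}(r;P_D,Q_D)-\mathrm{AUC}(r;P_\pi,Q_\pi)\big|\le2\delta+e^{B-m}.$$

**Proof.** Draw $D\sim\pi$, and then independent $z\sim P_D$ and $x'\sim Q_D$. Let $\bar q$ be the $\nu$-density of $Q_\pi$. The posterior of $D$ given $x'$ is at most $b\pi/\bar q(x')$. It is therefore at most $e^m\pi$ unless $\bar q(x')<be^{-m}$, an event of probability at most $e^{B-m}$.

Outside this event, both $P_\pi$ and the conditional law of $z$ given $x'$ are within $\delta$ of the center. So the law of $(z,x')$ is within total variation $2\delta+e^{B-m}$ of $P_\pi\times Q_\pi$. ∎

**Proof of Theorem 5.** *First result.* As $K=1$, we identify $\mathcal Z$ with $\mathcal X$. Every pool satisfies
$$\mathrm{gap}(\pi)\le\inf_h\big[P_\pi(h=2)+Q_\pi(h=1)\big]=1-\mathrm{TV}(P_\pi,Q_\pi).$$

For the other direction, replace each domain of $\pi$ by two copies of half the weight, with class priors $0$ and $\alpha$. This preserves ID consistency, which depends only on the law of $P_D$. The constant classifiers show that the optimal risks of the two copies are $0$ and at most $1-\alpha$. The new pool therefore has gap at least
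$$\tfrac\alpha2\big(1-\mathrm{TV}(P_\pi,Q_\pi)\big)-\tfrac{1-\alpha}2.$$
Now let $\alpha\to1$.

*Second result.* Take the supremum over $r\in\mathcal F$ in Lemma 3.

*Third result.* AUC is linear in the OOD distribution. So the stated identity says that every pool with a single ID distribution has gap zero. Such pools are $(m,\delta)$-ID consistent for all $m$ and $\delta$. By Theorem 3, the identity is necessary.

Conversely, assume the identity. Let there be $s$ ID distributions, at pairwise distances at least $\tau>0$. If $\pi$ is $(m,\delta)$-ID consistent and $\delta<\tau/2$, then at most one of them has weight at least $e^{-m}$. The others have total weight at most $se^{-m}$, so $\mathrm{gap}(\pi)\le se^{-m}$. Condition 1 follows. ∎

## Appendix F. Proof of Theorem 6

**Lower bound.** Suppose that $\mathrm{KL}(P_D\|\rho)\le2\gamma^2/n$ on the support of $\pi$. Pinsker's inequality gives $\mathrm{TV}(P_D^n,\rho^n)\le\gamma$. Replacing the sample by a draw from $\rho^n$ thus changes the expected regret by at most $\gamma$. After the replacement, the average regret over $\pi$ is at least $\mathrm{gap}(\pi)$.

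**Upper bound.** Since $\mathcal X$ is finite, there are finitely many samples of size $n$ and finitely many cost functions. By the minimax theorem, it suffices to give, for each pool $\pi$, an algorithm whose average regret over $\pi$ obeys the bound.

Split the support of $\pi$ into at most $2J/\gamma$ groups. Each group should lie in one piece and have class priors within $\gamma$ of one another. Draw $D\sim\pi$ and let $G$ be its group. Given $D$, draw $x'\sim Q_D$ and $z_1,\dots,z_n\sim P_D$ independently.

The entropy of $(G,x')$ is at most $V$. By the chain rule, some $j<n$ satisfies, with $S=(z_1,\dots,z_j)$,
$$I(G;z_{j+1}\mid S)+I(x';z_{j+1}\mid G,S)\le V/n. \tag{6}$$

Let $\bar D$ be the domain whose ID and OOD distributions are the conditional means of $P_D$ and $Q_D$ given $(G,S)$. Give it a fixed class prior from group $G$. It lies in the same piece as that group. Define
$$\xi=\sup_f\big|\mathbb E[L_D(f)\mid G,S]-L_{\bar D}(f)\big| .$$
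Under risk, $\xi\le\gamma$. Under AUC, $\xi$ is at most the total variation distance between the conditional law of $(z_{j+1},x')$ and the product of its marginals. By (6) and Pinsker's inequality, $\mathbb E\xi\le\sqrt{V/(2n)}\le\gamma$.

One function is optimal throughout the piece, so every $f$ satisfies
$$\mathbb E[\mathrm{reg}(D,f)\mid G,S]\le\mathrm{reg}(\bar D,f)+2\xi. \tag{7}$$

Let $\rho_S$ be the conditional law of $z_{j+1}$ given $S$. By (6), $\mathbb E\,\mathrm{KL}(P_{\bar D}\|\rho_S)\le V/n$. Call $G$ *good for $S$* if this divergence is at most $V/(\gamma n)$. By Markov's inequality, $G$ is good with probability at least $1-\gamma$.

Given $S$, the domains $\bar D$ of the good groups, with their normalized posterior weights, form a pool of gap at most $\Delta(V/(\gamma n))$. The algorithm outputs a function attaining this gap, or any function if no group is good. By (7), its average regret is at most $\Delta(V/(\gamma n))+\gamma+2\gamma$. ∎

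## Appendix G. Proof of Proposition 1

Let $K=1$ and $\mathcal X=\mathbb F_p^2\cup\{x_0,x_1\}$, and allow all class priors. There are two types of domains.

- Type 0 has the uniform ID distribution $\rho$ on $\mathbb F_p^2$, and its OOD mass is at $x_0$.
- Type 1 has an ID distribution that is uniform on the graph of a polynomial of degree less than $2k$, and its OOD mass is at $x_1$.

Under zero-one risk, let $f_i$ label only $x_i$ as OOD. Under AUC, let $f_i$ equal $-1$ at $x_i$, $1$ at $x_{1-i}$, and $0$ elsewhere. On a domain of type $i$, the function $f_i$ has loss zero. The other function has loss $\alpha_D$ under risk and $1$ under AUC. In the lower bounds under risk, we let $\alpha_D\to1$.

*First result.* ID distributions of different types are at distance $1-1/p\ge1/2$. So an $(\infty,\delta)$-ID consistent pool with $\delta<1/4$ contains only one type, and has gap zero.

*Second result.* Let $\pi$ give half of its weight to type 0 and spread the rest uniformly over the polynomials. Under either type, the first coordinates of the examples are independent and uniform. If $2k$ examples have distinct first coordinates, then their second coordinates are also independent and uniform under either type. The two sample laws are therefore within distance $\binom{2k}2/p\le2k^2/p$. This gives the lower bound.

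For the upper bound, output $f_1$ exactly when the sample lies on one of the $p^{2k}$ graphs. This errs only on type 0, and with probability at most $p^{2k}p^{-n}$.

*Third result.* Fix a set $A\subset\mathcal X$ and put $\zeta_D=P_D(A)-\rho(A)$. For type 0, $\zeta_D=0$. For a random polynomial, $\zeta_D$ is a centered average of $p$ indicator variables that are $2k$-wise independent. Its $2k$-th moment is the same as under full independence. Integrating Hoeffding's tail bound gives
$$\mathbb E_\pi\zeta_D^{2k}\le 2\,k!/(2p)^k\le(k/p)^k .$$
For any pool $\pi'\le e^m\pi$, Jensen's inequality now gives
$$|P_{\pi'}(A)-\rho(A)|\le\big(e^m\,\mathbb E_\pi\zeta_D^{2k}\big)^{1/(2k)}\le e^{m/(2k)}\sqrt{k/p}.$$
For $m=\frac k2\log p$, the right side equals $\sqrt k\,p^{-1/4}$. Finally, the gap of $\pi$ is $1/2$ under AUC, and tends to $1/2$ under risk. ∎
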